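# Robustness Margins for Control Synthesis: The Finite Margins of Rational Systems Are the Nonnegative Exponential-Time Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness margin of a control problem is the supremum of the disturbance bounds under which its specification is realizable. We ask which real numbers occur as margins. We consider discrete-time systems with Lipschitz dynamics, compact state and input sets, semialgebraic data with rational coefficients, additive disturbances bounded in the infinity norm, and specifications in linear temporal logic. We show that their finite margins are exactly the nonnegative reals computable to precision $2^{-k}$ in time $2^{O(k)}$. Each of these numbers is already the margin of a linear system that must stay in a box and whose input set is a union of two polytopes. The dimension depends on the number. One polytope suffices for every positive real computable simultaneously in space $O(k)$ and time $O(2^{ck})$ for some $c<1$. In particular, $\pi$, $e$ and all positive algebraic numbers are critical disturbance levels of rational linear systems with convex polytopic constraints. If one polytope suffices for every finite margin, then $\mathrm P\ne\mathrm{PSPACE}$.

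**Keywords:** Control synthesis; robustness margin; abstraction; linear temporal logic; controlled invariance; computable real numbers

## 1. Introduction

Finite abstractions make controller synthesis decidable up to a gap in the disturbance bound. Liu [1] showed that, for $\delta_1<\delta_2$, a finite transition system fits between the $\delta_1$- and $\delta_2$-perturbations of a Lipschitz control system, provided the labels are also slightly perturbed. One can then either synthesize a controller for the smaller disturbance or rule one out for the larger. As the gap shrinks, such a procedure closes in on the disturbance level at which realizability is lost. We call this level the *robustness margin*.

Margins have been studied mainly in order to bound or compute them. The resilience metrics of [2, 3] are margins for finite-horizon specifications, and [4] computes margins for a given symbolic controller. For constrained linear systems, the corresponding quantity is the critical scaling factor of the disturbance set. It is approximated in [5] for systems without inputs and bounded in [6] for systems with inputs. Linear systems are known to produce transcendental numbers, since [7] proves the transcendence of certain series arising from their reachable sets. The work in [8, 9, 10] relates reachability under perturbations to computability and space complexity, in the regime where the perturbation tends to zero. We know of no earlier description of the set of all margins.

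This paper gives such a description for the semialgebraic systems with rational coefficients defined in Section 2. Their finite margins are exactly the nonnegative reals computable in time $2^{O(k)}$, and linear dynamics with a safety specification produce all of them. For linear systems with convex constraints, we obtain every positive real computable simultaneously in linear space and time $O(2^{ck})$ with $c<1$. The form of the statement is modelled on the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [11].

The upper bound follows from a variant of the abstraction in [1]. The main task is to realize a prescribed number $\theta$. The system must check arbitrarily many digits of $\theta$ while every coordinate is disturbed by the fixed amount $\theta$. Since its coefficients are rational, no constant in the dynamics can cancel an irrational worst-case disturbance.

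We let the controller supply the cancelling constant $r$, and we let the disturbance demand, at any time, a proof that $r\le\theta$. At disturbance level $\delta$, the controller gains slack proportional to $r-\delta$, which it can use to cheat in that same proof. If the proof is sufficiently insensitive to slack, a small-gain argument shows that the margin is exactly $\theta$. To build the proof we use two known devices: affine encodings of words, as in [12], and equality tests by linearized squared differences, as in undecidability proofs for probabilistic automata [13].

Section 2 defines margins and proves the upper bounds. Section 3 contains the realization theorem, Section 4 works out an example, and Section 5 discusses what remains open.

**Notation:** For a vector, $|\cdot|$ is the infinity norm, and $\mathbb B$ is its closed unit ball. For a word, $|\cdot|$ is the length, and $\varepsilon$ is the empty word. The all-ones vector is $\mathbf 1$, and the unit vector with index $a$ is $\mathbf 1_a$. Vector inequalities are componentwise and sums of sets are Minkowski sums. Polytopes are compact and convex, and may have empty interior.

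## 2. Control systems and robustness margins

### 2.1 Rational instances

We use the perturbation model of [1],
$$x(t+1)=f(x(t),u(t))+w(t),\qquad u(t)\in U,\quad w(t)\in\delta\mathbb B. \tag{1}$$

**Definition 1.** A *rational instance* consists of

- nonempty compact sets $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$, and a Lipschitz map $f:X\times U\to\mathbb R^n$;
- finitely many atomic propositions, each holding on a subset of $X$, including a proposition $\mathbf{in}$ that holds on all of $X$;
- an initial state $x_0\in X\cap\mathbb Q^n$ and a formula $\varphi$ of linear temporal logic (LTL).

The sets $X$ and $U$, the graph of $f$, and the sets on which the propositions hold must be Boolean combinations of polynomial inequalities with rational coefficients.

The instance is *linear* if $f(x,u)=Ax+Bu$ with rational matrices, $X$ is a rational polytope, $U$ is a finite union of rational polytopes, and $\varphi=\Box\,\mathbf{in}$. A linear instance is *convex* if $U$ is a single polytope.

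Let $\mathcal S_\delta$ be the transition system with states $\mathbb R^n$ and actions $U$ in which the $u$-successors of $x\in X$ form the set $f(x,u)+\delta\mathbb B$. A state outside $X$ is its own only successor. A strategy maps state histories to actions. The formula $\varphi$ is *realizable* for $\mathcal S_\delta$ if some strategy makes every execution from $x_0$ satisfy it. Realizability at one level implies realizability at all smaller levels.

### 2.2 Robustness margins

**Definition 2.** The *robustness margin* of an instance is
$$\delta^*=\sup\big(\{0\}\cup\{\delta\ge0:\ \varphi\text{ is realizable for }\mathcal S_\delta\}\big)\in[0,\infty].$$

A set $C\subseteq X$ is *$\delta$-invariant* if every $x\in C$ has an input $u\in U$ with $f(x,u)+\delta\mathbb B\subseteq C$. The formula $\Box\,\mathbf{in}$ is realizable for $\mathcal S_\delta$ if and only if $x_0$ lies in a $\delta$-invariant set. For the forward direction, take all states visited under a winning strategy.

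**Definition 3.** A real $\theta$ is *computable in time $T(k)$ and space $S(k)$* if a deterministic multitape Turing machine, on input $1^k$, outputs an integer $n_k$ with $|2^k\theta-n_k|\le1$, using $O(T(k))$ steps and $O(S(k))$ cells. Either bound may be omitted. We write $\mathbb R_{\mathrm E}$ for the set of reals computable in time $2^{Ck}$ for some constant $C$.

We use three classical results.

- **(F1)** Existential sentences over the reals with a fixed Boolean structure, a fixed number of variables and fixed degrees are decidable in time polynomial in the bit length of their rational coefficients [14].
- **(F2)** For a fixed LTL formula, realizability from a given state of a finite transition system is decidable in time polynomial in the size of the system [15].
- **(F3)** A language decidable in deterministic time $2^{O(j)}$ on inputs of length $j$ is accepted by an alternating Turing machine in space $O(j)$ [16].

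### 2.3 Computing margins from abstractions

The following construction is a variant of [1, Theorem 2]. We split the grid cells along the labels, so the labels need not be perturbed.

Fix a rational instance, a Lipschitz constant $\Lambda$ of $f$, a positive integer $D$, and a rational box $Z$ containing $X$ and $f(X\times U)+D\mathbb B$. For $\delta\in[0,D]$, define a finite transition system $\mathcal T_{\delta,k}$ using half-open grid cubes of side $2^{-k}$.

Its states are the nonempty sets formed by the points of $Z$ that lie in a given cube and satisfy exactly a given set of propositions. The initial state is the one containing $x_0$. Its actions are the nonempty intersections of $U$ with cubes. A triple $(q,a,q')$ is a transition if $\mathcal S_\delta$ has a transition $(x,u,x')\in q\times a\times q'$.

**Lemma 1.** *Every LTL formula realizable for $\mathcal T_{\delta,k}$ is realizable for $\mathcal S_\delta$. Every LTL formula realizable for $\mathcal S_{\delta+\Lambda2^{-k}}$ is realizable for $\mathcal T_{\delta,k}$.*

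*Proof.* For the first claim, apply any input belonging to the chosen abstract action. The cells visited form a controlled execution of $\mathcal T_{\delta,k}$ with the same trace.

For the second, maintain concrete states $x_t\in q_t$, starting from $x_0$. Play the action containing the input $u_t$ prescribed by the concrete strategy. If $q_t\subseteq X$ and the next abstract transition has witness $(x,u,x')$, put $x_{t+1}=x'$. Then $|x_{t+1}-f(x_t,u_t)|\le\delta+\Lambda2^{-k}$. If $q_t$ lies outside $X$, put $x_{t+1}=x_t$. This gives a controlled concrete execution with the same trace. ∎

**Theorem 1.** *Every finite margin of a rational instance belongs to $\mathbb R_{\mathrm E}$. The margin of a convex instance is also computable in space $k2^k$.*

*Proof.* Take $D>\delta^*$. Let $\hat\delta$ be the largest $\delta\in2^{-k}\mathbb Z\cap[0,D]$ for which $\varphi$ is realizable for $\mathcal T_{\delta,k}$, or $0$ if there is none. Lemma 1 gives
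$$\hat\delta\le\delta^*\le\hat\delta+(\Lambda+1)2^{-k}. \tag{2}$$
Each $\mathcal T_{\delta,k}$ has size $2^{O(k)}$. By (F1) and (F2), we can compute $\hat\delta$ in time $2^{O(k)}$. Increasing $k$ by a constant and rounding proves the first claim.

For a convex instance, we first show that a horizon of $2^k$ steps suffices. Related iteration bounds for undisturbed systems appear in [17]. Put $C_0=X$ and
$$C_{t+1}=\{x\in X:\ Ax+Bu+\delta\mathbb B\subseteq C_t\text{ for some }u\in U\}.$$
These sets are compact, convex and decreasing. The formula $\varphi_H=\bigwedge_{t\le H}\bigcirc^t\,\mathbf{in}$ is realizable for $\mathcal S_\delta$ exactly when $x_0\in C_H$.

Suppose that $x_0\in C_H$. Let $\bar C=\frac1H(C_1+\dots+C_H)$ and $\gamma=\operatorname{diam}(X)/H$, so that $x_0\in\bar C\subseteq X$. By averaging inputs, every $x\in\bar C$ has an input $u\in U$ with
$$Ax+Bu+\delta\mathbb B\subseteq\tfrac1H(C_0+\dots+C_{H-1})\subseteq\bar C+\gamma\mathbb B.$$
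If $\delta\ge\gamma$, comparing support functions gives $Ax+Bu+(\delta-\gamma)\mathbb B\subseteq\bar C$. Hence the margin for $\varphi_H$ lies in $[\delta^*,\delta^*+\gamma]$.

Now take $H=2^k$ and $D>\operatorname{diam}X$, and apply (2) to $\varphi_H$. Each $H$-step game on $\mathcal T_{\delta,k}$ can be solved by depth-first search. The search stores $O(k)$ bits per level and recomputes transitions by (F1). ∎

## 3. Realization of prescribed margins

### 3.1 The realization theorem

Our main result is a converse to the first part of Theorem 1.

**Theorem 2.** *Let $\theta\in\mathbb R_{\mathrm E}$ be positive.*

*(i) There is a linear instance with $A^2=0$, with $X$ a box, and with $U$ a union of two polytopes, whose margin is $\theta$. More precisely, $x_0$ lies in a $\theta$-invariant set, and no nonempty $\delta$-invariant set exists for $\delta>\theta$.*

*(ii) If $\theta$ is computable in time $2^{ck}$ and space $k$ for some $0<c<1$, the same holds with $U$ a single polytope.*

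The proof needs three lemmas. Lemma 2 converts a stable proof of the inequality $r\le\theta$ into a control system. Lemmas 3 and 4 construct that proof.

### 3.2 From certificates to linear systems

**Definition 4.** Let $b\ge1$, let $P\subseteq([0,1]^\nu)^{1+b}$ be a finite union of rational polytopes, and let $\eta\ge0$. A set $W\subseteq[0,1]^\nu$ is *$\eta$-viable* if for each $z\in W$ there is a tuple $(z^0,z^1,\dots,z^b)\in P$ with
$$|z^0-z|\le\eta,\qquad z^1,\dots,z^b\in W.$$

One can view $z$ as an assertion that is justified by the further assertions $z^1,\dots,z^b$. The parameter $\eta$ is the error allowed at each step.

**Definition 5.** Let $0<\ell\le\theta\le h$ with $\ell,h$ rational, and let $\iota:[\ell,h]\to[0,1]^\nu$ be a rational affine map. The pair $(P,\iota)$ is a *certificate for $\theta$ with gain $\kappa\ge0$* if

- **(C1)** $\iota(\theta)$ lies in a $0$-viable set;
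- **(C2)** for all $r\in[\ell,h]$ and $\eta\ge0$, if $\iota(r)$ lies in an $\eta$-viable set, then $r\le\theta+\kappa\eta$.

**Lemma 2.** *Suppose that $(P,\iota)$ is a certificate for $\theta$ with $\kappa(2+b/\ell)\le1$. Then there is a linear instance with $A^2=0$, with $X$ a box, and with $U$ an affine image of $[\ell,h]\times P$, such that $x_0$ lies in a $\theta$-invariant set and no nonempty $\delta$-invariant set exists for $\delta>\theta$.*

*Proof.* Put $K=2+b/\ell$, and choose distinct vectors $e_1,\dots,e_{b+1}\in\{-1,1\}^b$. The input set is
$$U=\{(r,z^0,\dots,z^{b+1}):\ r\in[\ell,h],\ (z^0,\dots,z^b)\in P,\ z^{b+1}=\iota(r)\}.$$
The state consists of $\sigma\in\mathbb R^b$ and of vectors $p_i^\pm,s_i^\pm\in\mathbb R^\nu$, for both signs and $1\le i\le b+1$. The dynamics are
$$
\begin{aligned}
\sigma(t+1)&=w,\\
p_i^\pm(t+1)&=\pm z^i(t)-Kr(t)\mathbf 1+w,\\
s_i^\pm(t+1)&=p_i^\pm(t)\mp z^0(t)+\ell^{-1}\big(e_i^\top\sigma(t)\big)\mathbf 1+w.
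\end{aligned}
$$
Each occurrence of $w$ denotes a separate block of $w(t)$. Only the last equation involves the state, and it does not involve the $s$-coordinates. Thus $A^2=0$.

The initial state has $\sigma=0$, $s_i^\pm=0$ and $p_i^\pm=-(1+h)\mathbf 1$. Since $A^2=0$, some integer $M$ bounds $|x(t)|$ along all solutions from $x_0$ with inputs in $U$ and $|w(t)|\le h$. Let $X$ be the box defined by $|x|\le M$ and $s_i^\pm\le0$.

Substitution gives
$$s_i^\pm(t+2)=\pm\big(z^i(t)-z^0(t+1)\big)+\big(\ell^{-1}e_i^\top\sigma(t+1)-Kr(t)\big)\mathbf 1+w'+w'', \tag{3}$$
where $w'$ is the $p_i^\pm$-block of $w(t)$ and $w''$ is the $s_i^\pm$-block of $w(t+1)$.

*Realizability at level $\theta$.* Let $W$ be the set from (C1). The controller always takes $r=\theta$. It chooses $z^0\in W$ as described below and completes it to a tuple in $P$ with all entries in $W$. Note that $z^{b+1}=\iota(\theta)$ also lies in $W$.

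At time $0$, take $z^0=\iota(\theta)$. The initial value of $p_i^\pm$ ensures that $s_i^\pm(1)\le0$. At time $t+1$, put
$$\lambda_i=b\theta-e_i^\top\sigma(t+1).$$
This is a sum of $b$ nonnegative terms, one per coordinate of $\sigma$. Two different sign vectors disagree in some coordinate, so $\lambda_i+\lambda_{i'}\ge2\theta$ for $i\ne i'$. Let $i^*$ minimize $\lambda_i$, and take $z^0(t+1)=z^{i^*}(t)$. By (3),
$$s_i^\pm(t+2)\le\big(|z^i(t)-z^{i^*}(t)|-\lambda_i/\ell\big)\mathbf 1.$$
For $i=i^*$ the right side is nonpositive. For $i\ne i^*$ it is nonpositive because $\lambda_i\ge\theta\ge\ell$. The state therefore stays in $X$.

*No invariant set above $\theta$.* Let $C$ be a nonempty $\delta$-invariant set. Call $u\in U$ *good* if $Ax+Bu+\delta\mathbb B\subseteq C$ for some $x\in C$.

Fix a good input $u=(r,z^0,\dots,z^{b+1})$, such a state $x$, and an index $1\le i\le b+1$. Apply $u$ at $x$, with a disturbance whose $\sigma$-block is $\delta e_i$ and whose other entries equal $\delta$. The successor lies in $C$, so it admits a good input $\tilde u=(\tilde r,\tilde z^0,\dots,\tilde z^{b+1})$ that keeps it in $C$. Apply $\tilde u$ with disturbance $\delta\mathbf 1$. The resulting state has $s_i^\pm\le0$, so (3) yields
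$$|z^i-\tilde z^0|\le K(r-\delta). \tag{4}$$
In particular, $r\ge\delta$.

Let $R$ be the supremum of $r$ over good inputs. Let $W$ consist of the entries $z^1,\dots,z^{b+1}$ of all good inputs. By (4), $W$ is $K(R-\delta)$-viable. It contains $\iota(r)$ for every good input, so (C2) gives
$$R\le\theta+\kappa K(R-\delta)\le\theta+R-\delta.$$
Hence $\delta\le\theta$. ∎

### 3.3 Digits and sweeping automata

Fix an algorithm for $\theta$ as in Definition 3, satisfying the hypothesis of the relevant part of Theorem 2. In case (i), put $N=16$. In case (ii), choose a power of two $N$ with $N^{1-c}>9$.

We use a redundant expansion in base $N$, whose digits can be read from approximations. For $j\ge1$, put
$$m_j=n_{j\log_2N}-2,\qquad \rho_j=N^j\theta-m_j,\qquad d_j=m_{j+1}-Nm_j.$$
Then
$$1\le\rho_j\le3,\qquad \rho_j=\frac{d_j+\rho_{j+1}}N,\qquad d_j\in\{0,\dots,3N\}. \tag{5}$$

**Definition 6.** A *sweeping automaton* consists of a finite alphabet $\Gamma$ with a blank $\flat$, a finite state set $Q$, a map $\Delta:Q\times\Gamma\to Q\times\Gamma$, and a family $\mathcal C(q)$ of subsets of $Q$ for each $q\in Q$. The members of $\mathcal C(q)$ are called *clauses*.

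Write $(q,\alpha)\Rightarrow(q',\alpha')$ if $\Delta$, started in state $q$, rewrites the word $\alpha$ letter by letter from left to right into $\alpha'$ and ends in state $q'$. In that case, a *refutation* of $(q,\alpha)$ consists of a clause $C\in\mathcal C(q')$ and a refutation of $(q'',\alpha')$ for each $q''\in C$. Refutations are finite trees, and their size is their number of nodes. A pair $(q,\alpha)$ with no refutation is *valid*.

Thus, if $(q,\alpha)$ is valid and $(q,\alpha)\Rightarrow(q',\alpha')$, every clause in $\mathcal C(q')$ contains a state $q''$ for which $(q'',\alpha')$ is valid.

**Lemma 3.** *There is a sweeping automaton with distinguished states $q_1,\dots,q_{3N}$ such that, for all $j\ge1$, the pair $(q_i,\flat^j)$ is valid if and only if $i\le d_j$. In case (ii), the automaton can be chosen so that, for $i>d_j$, this pair has a refutation of size at most $\operatorname{poly}(j)N^{cj}$.*

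*Proof.* For each $i$, the language $\{1^j:i\le d_j\}$ is decidable in time $2^{O(j)}$. By (F3), an alternating machine accepts it in space $O(j)$. Adding a step counter, we may assume that all its branches halt. In case (ii), use instead the deterministic machine that computes $d_j$ in space $O(j)$ and time $O(N^{cj})$.

By using tracks and a larger alphabet, we may assume that the machine has one circular tape of exactly $j$ cells, one of which is marked. This multiplies its running time by at most a polynomial in $j$.

Store the tape as a word, up to rotation, with the head position on a separate track. An initial sweep places the mark and the head on the first cell. One sweep can read or rewrite the scanned cell. Two sweeps rotate any chosen tracks one place to the right: the first shifts them and retains the last symbol in its state, and the second writes that symbol in the first cell. Rotating the head track moves the head right. Rotating all other tracks moves it left. Each machine step therefore takes a bounded number of sweeps.

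At the end of a sweep, use the following clause families:

- $\{\{q'\}\}$ for a deterministic continuation;
- $\{\{q',q''\}\}$ for an existential choice;
- $\{\{q'\},\{q''\}\}$ for a universal choice;
- $\emptyset$ for acceptance, and $\{\emptyset\}$ for rejection.

By induction on the computation tree, a refutation exists exactly when the machine rejects. For a deterministic machine, it is a path with one node per sweep. Taking the union of these automata over $i$, with disjoint state sets, completes the proof. ∎

### 3.4 Construction of the certificate

**Encoding words.** Add a symbol $\#\notin\Gamma$, and encode words in $[0,1]^{\Gamma\cup\{\#\}}$ by
$$\langle\varepsilon\rangle=\mathbf 1_\#,\qquad \langle\alpha a\rangle=\tfrac13\langle\alpha\rangle+\tfrac23\mathbf 1_a.$$
The $\#$-coordinate of $\langle\alpha\rangle$ is $3^{-|\alpha|}$. Moreover,
$$\beta\ne\alpha\quad\Longrightarrow\quad|\langle\alpha\rangle-\langle\beta\rangle|\ge3^{-|\alpha|-1}. \tag{6}$$
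To see this, delete the longest common suffix, which multiplies the distance by at most $3^{|\alpha|}$. The remaining words end in different symbols, where $\varepsilon$ is regarded as ending in $\#$. In any code, the coordinate of the last symbol is at least $2/3$ and all others are at most $1/3$.

Let $\xi=(\xi^1,\xi^2,\xi^3)$ be a triple of vectors in $\mathbb R^{\Gamma\cup\{\#\}}$. They will hold the current tape, the letters read so far, and the letters written so far. We use the following affine *operations*, for $a,a'\in\Gamma$ and $q\in Q$:
$$
\begin{aligned}
\mathsf{grow}(\xi)&=(\tfrac13\xi^1+\tfrac23\mathbf 1_\flat,\ \mathbf 1_\#,\ \mathbf 1_\#),\\
\mathsf{read}_{a,a'}(\xi)&=(\xi^1,\ \tfrac13\xi^2+\tfrac23\mathbf 1_a,\ \tfrac13\xi^3+\tfrac23\mathbf 1_{a'}),\\
\mathsf{turn}(\xi)&=(\xi^3,\ \mathbf 1_\#,\ \mathbf 1_\#),\\
\mathsf{test}_q(\xi)&=\xi.
\end{aligned}
$$

**Linearization.** Let $V(\xi)$ be the vector of all monomials of degree one or two in $\xi$. Write $[\alpha,\beta,\omega]=V(\langle\alpha\rangle,\langle\beta\rangle,\langle\omega\rangle)$.

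The image of $V$ affinely spans its ambient space. Each affine map $g$ of $\xi$ therefore has a unique affine lift $\hat g$ with $\hat g\circ V=V\circ g$. Lifting respects composition, and constant maps have constant lifts.

Each coordinate of an operation has nonnegative coefficients whose sum, including the constant term, is at most one. Products of two coordinates have the same property. Hence the lifted operations preserve the unit cube and are $1$-Lipschitz.

Define linear functions $\mu$ and $\psi$ by
$$\mu(V(\xi))=(\xi^1_\#)^2,\qquad \psi(V(\xi))=9\|\xi^1-\xi^2\|_2^2.$$
The function $\mu$ is a single coordinate. By (6), at the point $[\alpha,\beta,\omega]$ we have
$$\mu=9^{-|\alpha|},\qquad \psi=0\ \text{ if }\beta=\alpha,\qquad \psi\ge9^{-|\alpha|}\ \text{ if }\beta\ne\alpha. \tag{7}$$

**The polytopes.** An assertion is a point $z=(v,y)$ of a unit cube. Here $v$ lies in the ambient space of $V$, and $y$ has coordinates indexed by $Q\cup\{*,\circ\}$. The coordinate $y_q$ asserts that a valid computation is in state $q$. The coordinate $y_*$ asserts a lower bound on a scaled remainder $\rho_j$, and $y_\circ$ is auxiliary.

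There is one successor $(v^g,y^g)$ for each operation $g$, so $b$ is the number of operations. Impose the following conditions on the tuple $\big((v,y),(v^g,y^g)_g\big)$, for all $g$ and $q$:

- **(P0)** $v^g=\hat g(v)$;
- **(P1)** $y_*\le\frac1{3N}\sum_{i=1}^{3N}y_{q_i}+\frac9N\,y_*^{\mathsf{grow}}$;
- **(P2)** $y_q\le\mu(v)$;
- **(P3)** $y_q\le y_{q'}^{\mathsf{read}_{a,a'}}$ whenever $\Delta(q,a)=(q',a')$;
- **(P4)** $y_q\le\psi(v)+\sum_{q'\in C}y_{q'}^{\mathsf{turn}}$ for each $C\in\mathcal C(q)$;
- **(P5)** $y_q=y_\circ^{\mathsf{test}_q}$;
- **(P6)** $y_\circ=0$ or $y_\circ=\mu(v)$.

In case (i), let $P$ be defined by all these conditions. It is a union of two rational polytopes. In case (ii), omit (P6), so that $P$ is one polytope.

**The initial assertion.** For $J\ge1$, put
$$\ell_J=(m_J+1)N^{-J},\qquad h_J=(m_J+3)N^{-J}.$$
By (5), $\theta\in[\ell_J,h_J]$. For $r$ in this interval, let $\iota_J(r)=(v,y)$, where $v=[\flat^J,\varepsilon,\varepsilon]$, $y_\circ=0$, and
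$$y_*=\frac{N^Jr-m_J}{3\cdot9^J},\qquad y_q=\begin{cases}9^{-J}&\text{if }(q,\flat^J)\text{ is valid},\\0&\text{otherwise.}\end{cases}$$
This is a rational affine map into the unit cube. The set $P$ does not depend on $J$.

**Lemma 4.** *There are numbers $\kappa_J\to0$ such that $(P,\iota_J)$ is a certificate for $\theta$ with gain $\kappa_J$ whenever $\ell_J>0$.*

*Proof.* We first verify (C1). Let $W$ consist of the points $([\alpha,\beta,\omega],y)$, for arbitrary words $\alpha,\beta,\omega$, with $y$ as follows.

- If some valid pair $(\bar q,\alpha)$ satisfies $(\bar q,\beta)\Rightarrow(q,\omega)$, then $y_q=9^{-|\alpha|}$. Otherwise $y_q=0$.
- If $(\alpha,\beta,\omega)=(\flat^j,\varepsilon,\varepsilon)$ with $j\ge1$, then $y_*=9^{-j}\rho_j/3$. Otherwise $y_*=0$.
- The coordinate $y_\circ$ takes either of the values $0$ and $9^{-|\alpha|}$.

Then $\iota_J(\theta)\in W$. Given a point of $W$, choose its successors in $W$ by applying the operations to the three words. Give the $\mathsf{test}_q$-successor the $\circ$-coordinate $y_q$, and give the other successors the $\circ$-coordinate $0$.

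Conditions (P0), (P2), (P5) and (P6) hold by construction. Condition (P1) is trivial if $y_*=0$, and otherwise holds with equality by Lemma 3 and (5). For (P3), a state $\bar q$ that witnesses $y_q>0$ is also a witness at the successor.

For (P4), the right side is nonnegative, so assume $y_q>0$. If $\beta\ne\alpha$, the inequality follows from (7). If $\beta=\alpha$, a valid pair $(\bar q,\alpha)$ sweeps to $(q,\omega)$. Then $|\omega|=|\alpha|$, and $C$ contains a state $q'$ with $(q',\omega)$ valid. For this state, $y_{q'}^{\mathsf{turn}}=9^{-|\alpha|}$. Thus $W$ is $0$-viable.

We now verify (C2). Suppose that $\iota_J(r)$ lies in an $\eta$-viable set. Applying Definition 4 repeatedly, assign a tuple in $P$ to each finite sequence $\tau$ of operations, and denote its first entry by $(v(\tau),y(\tau))$. At the empty sequence, this entry is within $\eta$ of $\iota_J(r)$. The $g$-successor in the tuple at $\tau$ is within $\eta$ of $(v(\tau g),y(\tau g))$. All constants below are independent of $J$, $r$ and $\eta$.

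*Step 1: errors in the tape do not accumulate.* For $j\ge J$, put $\tau_j=\mathsf{grow}^{j-J}$. A *$j$-path* consists of $\tau_j$, then any number of blocks of $j$ reads and one turn, and then at most $j$ reads. Let $\bar v(\tau)$ be the exact result of applying the lifted operations in $\tau$ to $[\flat^J,\varepsilon,\varepsilon]$. For every $j$-path, $\mu(\bar v(\tau))=9^{-j}$ and
$$|v(\tau)-\bar v(\tau)|\le4j\eta. \tag{8}$$

Indeed, each operation is $1$-Lipschitz and adds an error of at most $\eta$. If $\tau$ contains at most one turn, it has length at most $3j$, so the error is at most $(3j+1)\eta$. Otherwise, consider the suffix beginning with the second-to-last turn. It has length at most $2j+2$. It composes to a constant map, because the first turn resets $\xi^2$ and $\xi^3$ and the second overwrites $\xi^1$. All earlier errors are erased, and (8) follows.

*Step 2: refuted assertions are small.* Let $\tau$ be a $j$-path with $\bar v(\tau)=[\alpha,\varepsilon,\varepsilon]$. Suppose that $(q,\alpha)$ has a refutation with first clause $C$, and that $(q,\alpha)\Rightarrow(q',\alpha')$.

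Extend $\tau$ by the $j$ reads of this sweep to obtain $\tau'$, and then by a turn to obtain $\tau''$. Then $\bar v(\tau')=[\alpha,\alpha,\alpha']$ and $\bar v(\tau'')=[\alpha',\varepsilon,\varepsilon]$. By (7) and (8), $\psi(v(\tau'))\le4\Lambda_\psi j\eta$, where $\Lambda_\psi$ is a Lipschitz constant of $\psi$. Applying (P3) $j$ times and then (P4) gives
$$y_q(\tau)\le K_1j\eta+\sum_{q''\in C}y_{q''}(\tau''),\qquad K_1=1+4\Lambda_\psi+|Q|. \tag{9}$$

In case (ii), induction on the refutation shows that $y_q(\tau)$ is at most $K_1j\eta$ times its size.

In case (i), the refutation may be too large for this bound, and we use the disjunction. Conditions (P5) and (P6), with (8) and one test operation, imply
$$y_q(\tau)\le\eta\qquad\text{or}\qquad y_q(\tau)\ge9^{-j}-(4j+2)\eta\ge9^{-j}-6j\eta. \tag{10}$$
Put $K_2=2K_1+6$. If $K_2j\eta<9^{-j}$, then $y_q(\tau)\le\eta$ by induction on the refutation. Indeed, the inductive hypothesis and (9) give $y_q(\tau)\le2K_1j\eta$, which excludes the second alternative in (10). If instead $K_2j\eta\ge9^{-j}$, then (P2) and (8) give $y_q(\tau)\le(K_2+4)j\eta$.

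Apply these bounds at $\tau_j$ to the states $q_i$ with $i>d_j$. For $i\le d_j$, use (P2) and (8). We obtain
$$y_{q_i}(\tau_j)\le\begin{cases}9^{-j}+E_j\eta,&i\le d_j,\\E_j\eta,&i>d_j,\end{cases} \tag{11}$$
where $E_j=(K_2+4)j$ in case (i), and $E_j=\operatorname{poly}(j)N^{cj}$ in case (ii). By the choice of $N$, the series $\sum_j(9/N)^jE_j$ converges in both cases.

*Step 3: summing the digits.* Put $D_j=y_*(\tau_j)-9^{-j}\rho_j/3$. From (P1), (5) and (11),
$$D_j\le(E_j+1)\eta+\tfrac9N D_{j+1}.$$
Since $D_j\le1$ and $N>9$, iteration gives
$$D_J\le\eta\sum_{j\ge J}(9/N)^{j-J}(E_j+1).$$
The $*$-coordinate of $\iota_J(r)$ equals $9^{-J}\rho_J/3+(N/9)^J(r-\theta)/3$, and it is at most $y_*(\tau_J)+\eta$. Therefore
$$r-\theta\le\kappa_J\eta,\qquad \kappa_J=3\sum_{j\ge J}(9/N)^j(E_j+2).$$
These are the tails of a convergent series, so $\kappa_J\to0$. ∎

*Proof of Theorem 2.* As $J\to\infty$, we have $\ell_J\to\theta>0$ and $\kappa_J\to0$, while $b$ stays fixed. Choose $J$ with $\ell_J>0$ and $\kappa_J(2+b/\ell_J)\le1$, and apply Lemma 2 to the certificate of Lemma 4. The input set is an affine image of $[\ell_J,h_J]\times P$. It is a union of two polytopes in case (i) and a single polytope in case (ii). ∎

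**Remark 1.** If $\kappa K<1$ and $\delta=\theta$, the last part of the proof of Lemma 2 gives $R=\theta$. Every controller that attains the margin must then apply the exact input value $r=\theta$ at every step, although all coefficients of the system are rational.

### 3.5 Consequences

**Corollary 1.** *The finite margins of rational instances are exactly the nonnegative elements of $\mathbb R_{\mathrm E}$. The margins of linear instances form the same set.*

*Proof.* Combine Theorems 1 and 2. The value $0$ is the margin for $f(x,u)=u$, $X=[0,1]$, $U=\{0\}$ and $x_0=0$. ∎

For a fixed instance, the *gap problem* has input $1^k$ and $\delta\in2^{-k}\mathbb Z\cap[0,2]$. It asks for a true statement among "$\varphi$ is realizable for $\mathcal S_\delta$" and "$\varphi$ is not realizable for $\mathcal S_{\delta+2^{-k}}$". This is the decision problem of [1] with exact labels.

**Corollary 2.** *(i) For every positive integer $p$, there is a linear instance whose gap problem has no deterministic algorithm running in time $O(2^{pk})$.*

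*(ii) If every finite margin of a rational instance is the margin of a convex instance, then $\mathrm P\ne\mathrm{PSPACE}$.*

*Proof.* For a set $G$ of positive integers, put $\theta_G=1+\sum_{j\in G}4^{-j}$. An approximation within $2^{-2j-3}$ determines whether $j\in G$. If membership of $j$ in $G$ is decidable in time $2^{O(j)}$, then $\theta_G\in\mathbb R_{\mathrm E}$.

(i) The time hierarchy theorem [18], applied to the binary representation of $j$, gives a set $G$ decidable in time $2^{O(j)}$ but not in time $O(2^{(2p+3)j})$. Take a linear instance with margin $\theta_G$. Running a supposed algorithm for all $\delta$, with $k=2j+4$, would approximate $\theta_G$ within $2^{-2j-3}$. This would decide $G$ within the excluded time bound.

(ii) The space hierarchy theorem [18] similarly gives a set $G$ decidable in space $2^{O(j)}$ but not in space $O(8^j)$. If $\mathrm P=\mathrm{PSPACE}$, padding the input to length $2^j$ shows that $G$ is decidable in time $2^{O(j)}$. Then $\theta_G$ is a margin. If it were the margin of a convex instance, Theorem 1 would decide $G$ in space $O(j4^j)$, a contradiction. ∎

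## 4. An example

A small certificate shows how Lemma 2 produces an irrational margin. Let $\nu=2$, $b=1$, $[\ell,h]=[1,17/16]$, and
$$P=\{((x,y),(y,x-y)):\ 0\le y\le x\le1\},\qquad \iota(r)=(1,16(r-1)).$$
Put $g=(\sqrt5-1)/2$ and $\theta=1+g/16$. Since $1-g=g^2$, the segment $\{(x,gx):0\le x\le1\}$ is $0$-viable. It contains $\iota(\theta)$, so (C1) holds.

For (C2), let $\chi(x,y)=y-gx$. Every $(z^0,z^1)\in P$ satisfies $\chi(z^0)=-g\chi(z^1)$. If $S$ is the supremum of $|\chi|$ on a nonempty $\eta$-viable set, then $S\le gS+(1+g)\eta$, and hence $S\le5\eta$. Since $\chi(\iota(r))=16(r-\theta)$, the gain $\kappa=5/16$ is valid.

Here $2+b/\ell=3$, so Lemma 2 applies. It gives a linear system with 17 state variables, a box as state constraint, and a triangular prism as input set. Its margin is exactly
$$\theta=\frac{31+\sqrt5}{32}.$$

Theorem 2(ii) supplies many more examples, in larger dimensions. Summing the series in Machin's formula $\pi=16\arctan\frac15-4\arctan\frac1{239}$ with $O(k)$-bit fixed-point arithmetic takes polynomial time and linear space. The same holds for the series for $e$, and for bisection on the minimal polynomial of an algebraic number. Each of $\pi$, $e$ and the positive algebraic numbers is therefore the margin of a convex instance. For example, some rational linear system with polytopic constraints has a nonempty $\delta$-invariant set if and only if $\delta\le\pi$.

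## 5. Conclusions and Discussions

Finite abstractions compute a finite margin of a rational instance in time polynomial in the reciprocal of the precision. We have shown that this is the only restriction on a nonnegative number that is to be a margin. When the dimension is unrestricted, nonlinear semialgebraic dynamics and general LTL specifications give no finite margins beyond those of linear safety problems with two input polytopes.

We have not determined the margins of convex instances exactly. They include the positive reals computable in time $2^{ck}$ and space $k$ for some $c<1$. They all lie in $\mathbb R_{\mathrm E}$ and are computable in space $k2^k$. By Corollary 2, showing that they exhaust all finite margins would separate $\mathrm P$ from $\mathrm{PSPACE}$.

Two other cases remain open. Our dimension grows with the algorithm for $\theta$, so the results do not identify the margins in a fixed dimension. Also, Lemma 2 needs a controller to supply $r$, so it does not identify the margins of systems without inputs.
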